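\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,times}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\Hd}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Z}{\mathcal Z}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Conv}{Conv}

\title{Flatness in reverse isoperimetric problems under convexity constraint:\\ the critical dimension is five}
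\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex bodies of $\R^N$ which locally minimize $R-P$, with or without a volume constraint, and with no active inclusion constraint. Here $P$ is the perimeter and $R$ is a $C^1$ function of the volume, a potential energy, the torsional rigidity, the first Dirichlet eigenvalue and the capacity. In the plane, and for smoother data, such bodies are known to be polygons. We prove that if $N\le4$, the derivative of the Gauss map of a minimizer is a pure jump measure. Thus the principal curvatures vanish almost everywhere, and every connected $C^1$ portion of the boundary is flat. No regularity of the minimizer is assumed. We then show that the result fails in every dimension $N\ge5$, already for a polynomial potential. In $\R^5$ the minimizer we exhibit has no facet, and has two positive principal curvatures almost everywhere.
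\end{abstract}

\section{Introduction}

This paper deals with the boundary of convex bodies minimizing an energy in which the perimeter has a negative sign.

Let $\K^N$ be the class of compact convex subsets of $\R^N$ with nonempty interior, and let $P(K)=\Hd^{N-1}(\partial K)$. Lamboley and Prunier \cite{LP} proved that minimizers of $P+R$ in $\K^N$ are $C^{1,1}$ in every dimension, for a wide family of lower order terms $R$. This carried over to $\R^N$ one half of the planar theory of Lamboley, Novruzi and Pierre \cite{LNP12}. The other half concerns the problems
\begin{equation}\label{eq:pb}
\min\big\{R(K)-P(K),\ K\in\K^N\big\},\qquad \min\big\{R(K)-P(K),\ K\in\K^N,\ |K|=V_0\big\},
\end{equation}
and asserts that for $N=2$ the free boundary of a solution is polygonal: all its curvature sits at the corners. We determine the dimensions in which this concentration of curvature persists.

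Take the origin inside $K$ and let $u_K(X)=\inf\{t>0,\ X\in tK\}$ be the gauge of $K$. The outer normal is $\nabla u_K/|\nabla u_K|$, and $D^2u_K$ is a matrix-valued measure, which splits into an absolutely continuous part, a Cantor part and a jump part. The jump part lives on the cone over the \emph{edges} of $K$, by which we mean the boundary points whose normal cone has dimension two. We say that $K$ is \emph{curved only along its edges} if $D^2u_K$ reduces to its jump part. In that case the principal curvatures of $\partial K$ vanish almost everywhere. Moreover, any connected open portion of $\partial K$ which is $C^1$, or which merely meets the edges in an $\Hd^{N-2}$-null set, lies in a hyperplane.

\begin{theorem}\label{th:intro1}
Let $N\ge2$, let $g:\R^N\to\R$ be continuous, let $\Phi$ be of class $C^1$, and set
\begin{equation}\label{eq:R}
R(K):=\Phi\Big(|K|,\int_Kg,\ \tau(K),\lambda_1(K),\Capa(K)\Big),
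\end{equation}
where $\tau$ is the torsional rigidity, $\lambda_1$ the first Dirichlet eigenvalue and $\Capa$ the Newtonian capacity (omitted if $N=2$). Let $K$ be a local minimizer, for the Hausdorff distance, of one of the problems \eqref{eq:pb}.
\begin{itemize}
\item In every dimension, $D^2u_K$ has no Cantor part.
\item If $N\le4$, then $K$ is curved only along its edges.
\end{itemize}
\end{theorem}

The restriction on $N$ cannot be removed. Identify $\R^5$ with the space of traceless symmetric $3\times3$ matrices, with scalar product $x\cdot y=\frac23\tr(xy)$. Denote the largest eigenvalue by $\lambda_{\max}$ and set
\begin{equation}\label{eq:K0}
\mathcal V:=\{x\in\R^5,\ \lambda_{\max}(x)\le1\},\qquad K_0:=\mathcal V\times[-1,1]^{N-5}.
\end{equation}
The body $\mathcal V$ has neither facets nor edges. Outside a two-dimensional surface its boundary is analytic, with exactly two positive principal curvatures.

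\begin{theorem}\label{th:intro2}
Let $N\ge5$ and let $D$ be a closed ball centered at $0$ with $K_0\subset\Int(D)$. There is a polynomial $g$ such that $K_0$ is the unique solution of
\[\min\Big\{\int_Kg-P(K),\ K\in\K^N,\ K\subset D\Big\}.\]
In particular $K_0$ is a local minimizer of both problems \eqref{eq:pb}, with $R(K)=\int_Kg$ and $V_0=|K_0|$.
\end{theorem}

We do not claim in Theorem \ref{th:intro1} that $K$ is a polytope, and we do not treat minimizers which touch a prescribed box.

\paragraph{Motivations:}
A guiding idea of \cite{LNP12,LP} is that, among convex sets, the perimeter dictates the regularity or the singularity of optimal shapes, whatever the lower order term. For $P+R$ this is true in all dimensions. For $R-P$ our results confirm it up to dimension four, and show that from dimension five on a mere volume integral can prevent the perimeter from flattening the boundary.

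Two concrete problems are treated in Section \ref{sect:first}. One is the minimization of $\lambda_1-cP$ at fixed volume, whose solutions lie on the lower boundary of the Blaschke-Santal\'o diagram of $(P,\lambda_1,|\cdot|)$. The other is the P\'olya-Szeg\H o problem of minimizing the capacity at fixed surface area in $\R^3$, which was the starting point of \cite{BFL}.

\paragraph{State of the art about concave problems with convexity constraint:}
The planar results are due to Lamboley and Novruzi \cite{LN} for local functionals, and to \cite{LNP12,LNP16} for functionals involving a PDE. They build on the work of Lachand-Robert and Peletier \cite{LRP} on Newton's problem. Under second order assumptions on $R$ they give finitely many sides, which is more than Theorem \ref{th:intro1} says when $N=2$.

For $N\ge3$, Bucur, Fragal\`a and Lamboley \cite{BFL} showed that the Gauss curvature vanishes on the smooth parts of a minimizer. In \cite{LNP16} it is proved that the two-sided convexity preserving perturbations of its gauge form a finite-dimensional space. Related conclusions are known for the Mahler volume \cite{RSW,HHL} and for Newton's problem \cite{Pl}. A vanishing Gauss curvature leaves room for cylinders, cones and all other ruled pieces. These are harder to handle, because a convex perturbation of a ruled piece propagates along whole faces, up to parts of the boundary about which nothing is known.

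\paragraph{Strategy of proof and plan of the paper:}
\begin{enumerate}
\item In Section \ref{sect:flat} we introduce first order maximizers of the perimeter, and prove the conclusions of Theorem \ref{th:intro1} for them (Theorem \ref{th:main}). As in \cite{LP} we cut the body by hyperplanes, but we use a fine periodic array of cuts. This yields a contradiction as soon as one radius of curvature is an affine function along a face. Such a radius exists if the curvature has rank one or if the face has dimension at most one. The first remaining case requires a boundary of dimension $2+2$, whence $N=5$.
\item In Section \ref{sect:first} we check that the functionals \eqref{eq:R} fit this framework.
\item In Section \ref{sect:sharp} we prove Theorem \ref{th:intro2}. The key is an inequality of Korn type: a convex body close to $K_0$ cannot oscillate across the faces of $K_0$ without bending along them, and a potential can penalize this bending at first order.
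\end{enumerate}
Three lemmas of real analysis are postponed to the Appendix.

\section{Flatness in shape optimization}\label{sect:flat}

In this section all bodies contain $0$ in their interior, $\Sp$ is the unit sphere and $\|\cdot\|$ is the supremum norm on $\Sp$. For such bodies, Hausdorff convergence is equivalent to convergence of the gauges for $\|\cdot\|$.

\subsection{First order maximizers of the perimeter under convexity constraint}

\begin{definition}\label{def:max}
A body $K\in\K^N$ is a first order maximizer of the perimeter if there is $w\in L^1(\Sp)$ such that, as $L\to K$ in $\K^N$,
\begin{equation}\label{eq:max}
P(L)\le P(K)+\int_{\Sp}w\,(u_L-u_K)+o(\|u_L-u_K\|).
\end{equation}
\end{definition}

\begin{remark}
This notion plays the role that quasi-minimality has in \cite{LP}. Every convex body satisfies \eqref{eq:max} with $O$ in place of $o$. The condition also says more than an Euler-Lagrange equation, since an oscillation of amplitude $t$ and wavelength $\sqrt t$ has a nonlinear effect of order $t$ on the perimeter.
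\end{remark}

\begin{theorem}\label{th:main}
Let $K$ be a first order maximizer of the perimeter. Then $D^2u_K$ has no Cantor part. If $N\le4$, it has no absolutely continuous part either.
\end{theorem}

We apply it to functionals $R$ for which there is $w\in L^1(\Sp)$ such that
\begin{equation}\label{eq:hypR}
R(L)=R(K)+\int_{\Sp}w\,(u_L-u_K)+o(\|u_L-u_K\|)\quad\text{as }L\to K\text{ in }\K^N.
\end{equation}

\begin{corollary}\label{cor:main}
If $K$ is a local minimizer of one of the problems \eqref{eq:pb} and $R$ satisfies \eqref{eq:hypR} at $K$, then the conclusions of Theorem \ref{th:main} hold.
\end{corollary}

\begin{proof}
Without volume constraint \eqref{eq:max} is immediate. Otherwise set $\phi=u_L-u_K$, $I=(NV_0)^{-1}\int_{\Sp}u_K^{-N-1}\phi$ and $\widehat L=(V_0/|L|)^{1/N}L$. From $|L|=\frac1N\int_\Sp u_L^{-N}$ we get
\[u_{\widehat L}=u_K+\phi-Iu_K+o(\|\phi\|),\qquad P(\widehat L)=P(L)+(N-1)P(K)I+o(\|\phi\|).\]
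The inequality $P(\widehat L)-P(K)\le R(\widehat L)-R(K)$ then takes the form \eqref{eq:max}.
\end{proof}

\noindent{\bf Ideas of the proof of Theorem \ref{th:main}:} We decompose the first variation into measures $\m_q$, one on each face. Pushing a family of faces outwards shows that $\m_q$ is nonpositive on nonnegative affine functions. Conditions of this kind go back to Rochet and Chon\'e \cite{RC}; here the edges contribute to them through a boundary layer. We then push inwards only the faces whose normals lie in thin parallel strips. On average, the displacement is an affine function minus a multiple of a radius of curvature, and the oscillation saves a definite amount of perimeter. If this radius is affine, the two conditions are incompatible.

\medskip
For the rest of the section $K$ is a first order maximizer, $u=u_K$, and $K^\circ$ is the polar body, so that $u(X)=\max_{q\in K^\circ}q\cdot X$. For $q\in\partial K^\circ$ we set
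\[F_q:=\{X\in\R^N,\ u(X)=q\cdot X\},\qquad V_q:=\operatorname{span}F_q,\qquad \delta_X(q):=u(X)-q\cdot X\ge0.\]
We call the cone $F_q$ a face. For any $q'$, the function $X\mapsto\delta_X(q')$ is linear on $F_q$. The subdifferential $\partial u(X)$ is a face of $K^\circ$. We will use three known facts.
\begin{itemize}
\item[(A)] A semiconvex function has a second order expansion at almost every point, and its Hessian there is the density of the absolutely continuous part of its second derivative (Alexandrov).
\item[(B)] The set $\{\dim\partial u\ge2\}$ is $\Hd^{N-1}$-null. Up to an $\Hd^{N-1}$-null set, $J:=\{\dim\partial u=1\}$ is covered by countably many $C^2$ hypersurfaces \cite{Al}. Writing $\partial u(X)=[q^-,q^+]$ on $J$, this is the jump set of $\nabla u\in BV_{\rm loc}$, with unit normal $n=(q^+-q^-)/|q^+-q^-|$. The Cantor part $D^c\nabla u$ is concentrated on points where $u$ is differentiable \cite[Section 3.9]{AFP}.
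\item[(C)] If $f$ is a finite convex function on a Euclidean space and the Lebesgue measure is disintegrated along $\nabla f$, then almost every conditional measure is equivalent to the Hausdorff measure, of the appropriate dimension, of the convex set $\{\nabla f=q\}$ (Caravenna and Daneri \cite{CD}). Hence a null set meets almost every face in a null subset of it. Also, almost every point lies in the relative interior of its face, as first shown by Larman \cite{La}.
\end{itemize}

\subsection{The first variation}

Fix a radial function $\chi\in C_c^\infty(\R^N\setminus\{0\})$ with $\chi\ge0$ and $\int_0^\infty\chi(r)\,dr/r=1$. Then
\begin{equation}\label{eq:per}
P(L)=\int_\Sp|\nabla u_L|u_L^{-N}=\int_{\R^N}\chi\,|\nabla u_L|u_L^{-N}dX .
\end{equation}
Let $\sigma$ be the image of $\chi\,dX$ under $\nabla u$, and set
\[\omega:=\chi u^{-N},\qquad\nu:=\frac{\nabla u}{|\nabla u|},\qquad B(p,q):=|p|-\frac{p\cdot q}{|q|}=\frac{|p|}2\Big|\frac p{|p|}-\frac q{|q|}\Big|^2.\]
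A \emph{variation} is a sequence of gauges $u_t=u+t\phi_t$ of convex bodies $K_t$, with $t\to0^+$ and $|\phi_t(X)|\le C|X|$. By convexity $\nabla u_t\to\nabla u$ boundedly almost everywhere, so
\[P(K_t)-P(K)=t\int\omega\Big(\nu\cdot\nabla\phi_t-N\frac{|\nabla u|}{u}\phi_t\Big)+\int\omega B(\nabla u_t,\nabla u)+o(t).\]
After an integration by parts, \eqref{eq:max} gives
\begin{equation}\label{eq:basic}
\int\phi_t\,d\mu\ge\frac1t\int\omega B(\nabla u_t,\nabla u)-o(1),
\end{equation}
where $\mu$ is the sum of $\omega\Div\nu$ and of a fixed $L^1$ function vanishing on $\{\chi=0\}$. By the chain rule \cite[Theorem 3.96]{AFP}, $\mu=\mu^a+\mu^c+\mu^j$ with $\mu^a\ll\chi\,dX$ and
\[\mu^c=\frac{\omega}{|\nabla u|}\tr\big((I-\nu\otimes\nu)D^c\nabla u\big),\qquad\mu^j=(c^++c^-)\Hd^{N-1}|_J,\qquad c^\pm:=\omega\frac{B(q^\mp,q^\pm)}{|q^+-q^-|}.\]
Since $D^2u\ge0$, $D^2u\,X=0$ and $X\cdot\nu\ge c|X|$, we have $\mu^c\ge c\,\omega|D^c\nabla u|$ for some $c>0$.

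We lift $\mu$ to a measure $\m$ on pairs $(X,q)$, sharing each edge between its two sides:
\[\int\beta\,d\m:=\int\beta(X,\nabla u(X))\,d(\mu^a+\mu^c)+\int_J\big(c^+\beta(X,q^+)+c^-\beta(X,q^-)\big)d\Hd^{N-1}.\]
For $|\m|$-almost every pair, $X\in F_q$ and $q$ is an extreme point of $K^\circ$.

\begin{lemma}[Boundary layer]\label{lem:layer}
Let $(u_t)$ be a variation and $J'\subset J$ a Borel set. Suppose there are Borel functions $b_t^\pm$ on $J'$, with $|b_t^\pm(X)|\le C|X|$, such that for all $X\in J'$ and $Y\in\R^N$
\begin{equation}\label{eq:wedge}
\frac{u_t(X+tY)-u(X)}t=\max_\pm\big(q^\pm\cdot Y+b_t^\pm(X)\big)+o(1).
\end{equation}
Set $\beta_t(X,q^\pm)=b_t^\pm(X)$ if $X\in J'$, and $\beta_t(X,q)=\phi_t(X)$ if $X\notin J'$. Then for any compact set $E$ disjoint from $J$,
\[\int\beta_t\,d\m\ge\frac1t\int_E\omega B(\nabla u_t,\nabla u)-o(1).\]
\end{lemma}

\begin{proof}
Taking $Y=0$ gives $\phi_t=\max_\pm b_t^\pm+o(1)$ on $J'$. By dominated convergence,
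\[\int\phi_t\,d\mu-\int\beta_t\,d\m=\int_{J'}\Lambda_t\,d\Hd^{N-1}+o(1),\qquad\Lambda_t:=c^-(b_t^+-b_t^-)_++c^+(b_t^--b_t^+)_+ .\]
In view of \eqref{eq:basic} it is enough to prove that $\frac1t\int_{\R^N\setminus E}\omega B\ge\int_{J'}\Lambda_t-o(1)$.

Up to a set of arbitrarily small $\mu^j$-measure, $J'$ is a finite union of disjoint compact sets $J_0$, each contained in a $C^1$ graph in some direction $e$, with $|e\cdot(q^+-q^-)|$ bounded from below on $J_0$. For fixed $\ell$ and small $t$, the layers $\{X+tse,\ X\in J_0,\ |s|\le\ell\}$ are disjoint from each other and from $E$. The contribution of one layer to $\frac1t\int\omega B$ is
\begin{equation}\label{eq:onelayer}
\int_{J_0}\Big(|e\cdot n|\int_{-\ell}^{\ell}\big[\omega B(\nabla u_t,\nabla u)\big](X+tse)\,ds\Big)d\Hd^{N-1}(X).
\end{equation}
Fix $X$ and a subsequence along which $b_t^\pm(X)\to b^\pm$, say with $b^+\ge b^-$. Convergence of convex functions implies convergence of their gradients. So for almost every $s$, the gradients of $u_t$ and $u$ at $X+tse$ tend to those of $\max_\pm(q^\pm\cdot Y+b^\pm)$ and $\max_\pm q^\pm\cdot Y$ at $Y=se$. The two limits differ exactly on an interval of length $(b^+-b^-)/|e\cdot(q^+-q^-)|$, where they equal $q^+$ and $q^-$. This interval lies in $[-\ell,\ell]$ if $\ell$ is large, uniformly on $J_0$. Hence the parenthesis in \eqref{eq:onelayer} equals $\Lambda_t(X)+o(1)$, and we conclude by dominated convergence.
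\end{proof}

\begin{prop}[Outer perturbations]\label{prop:outer}
The second marginal of $|\m|$ is absolutely continuous with respect to $\sigma$, so that $\m=\int\m_q\,d\sigma(q)$ with $\m_q$ a finite signed measure on $F_q$. For $\sigma$-almost every $q$,
\begin{equation}\label{eq:outer}
\int a\cdot X\,d\m_q(X)\le0\quad\text{for every $a\in\R^N$ such that $a\cdot X\ge0$ on }F_q.
\end{equation}
\end{prop}

\begin{proof}
Let $G$ be a compact set of extreme points of $K^\circ$, and let $a\cdot X\ge0$ on $F_q$ for all $q\in G$. We claim that
\begin{equation}\label{eq:outerG}
\int_{\{q\in G\}}a\cdot X\,d\m\le0.
\end{equation}
For $p\in K^\circ$ set $\psi(p)=\max\{s\in[0,1],\ p\in s\Conv(G)+(1-s)K^\circ\}$. This function is concave and upper semicontinuous, and equals $1$ on $G$. It vanishes on any face of $K^\circ$ disjoint from $G$, in particular at the other extreme points. The functions $\psi_j(p)=\max_{p'\in K^\circ}(\psi(p')-j|p-p'|)$ are concave, continuous, and decrease to $\psi$. For fixed $j$ consider the variation
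\[u_t(X)=\max_{q\in K^\circ}\big(q-t\psi_j(q)a\big)\cdot X .\]
The left-hand side of \eqref{eq:wedge} tends to $\max_{q\in\partial u(X)}(q\cdot Y-\psi_j(q)\,a\cdot X)$. On $J':=J\cap\{a\cdot X\ge0\}$ this is the maximum of a convex function of $q$, so \eqref{eq:wedge} holds with $b^\pm_t=-\psi_j(q^\pm)\,a\cdot X$. Where $u$ is differentiable, $\phi_t\to-\psi_j(\nabla u)\,a\cdot X$. On $J\setminus J'$ we have $\phi_t\to|a\cdot X|\max_{\partial u(X)}\psi_j$, and this tends to $0$ as $j\to\infty$ because $\partial u(X)\cap G=\emptyset$. We obtain \eqref{eq:outerG} from Lemma \ref{lem:layer} by letting $t\to0$ and then $j\to\infty$.

If $\sigma(G)=0$ and $G$ has small diameter, choose $a\in G$, so that $a\cdot X\ge u(X)/2$ on the faces involved. The part of $\m$ coming from $\mu^a$ does not charge $\{q\in G\}$, and the rest of $\m$ is nonnegative. So \eqref{eq:outerG} gives $|\m|(\{q\in G\})=0$, which proves the absolute continuity. As $G$ is arbitrary, \eqref{eq:outerG} then gives \eqref{eq:outer} for almost every $q$ and all rational $a$. The general case follows by approximating $a+sq$, $s>0$, by rational vectors.
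\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main}, the Cantor part:} We show that $\mu^c=0$, which suffices by homogeneity. By Proposition \ref{prop:outer}, for $\mu^c$-almost every $X$ the face $F_q$, $q=\nabla u(X)$, contains a point $X_0$ where $u$ has a second order expansion.

Suppose that $X$ is in the relative interior of $F_q$. Then $X-sX_0\in F_q$ for some $s>0$, and by subadditivity $\delta_{X+Y}(q)\le\delta_{sX_0+Y}(q)=O(|Y|^2)$. Hence $\Delta u(B_r(X))=O(r^N)$, and a singular part of $D^2u$ cannot charge the set of such points.

It remains to see that $D^2u$ does not charge the set $\mathcal B$ of differentiability points $X$ lying in the relative boundary of $F_{\nabla u(X)}$. Let $e$ be a unit vector and $\pi$ the projection onto $e^\perp$. Slicing along the lines parallel to $e$, we see that $\partial_{ee}u(\mathcal B)$ is the Lebesgue measure of
\[\{(\pi X,\partial_eu(X)),\ X\in\mathcal B\}\subset e^\perp\times[-u(-e),u(e)].\]
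Let $(y,s)$ come from $X\in\mathcal B$, with $q=\nabla u(X)$ and $-u(-e)<s<u(e)$. The convex function $f_s(y')=\min_{r}(u(y'+re)-sr)$ is differentiable at $y$, and its face through $y$ is $\pi F_q$. By (C), for fixed $s$ the points $y$ lying in the relative boundary of their face form a null set. If instead $y$ is in the relative interior of $\pi F_q$, the line $X+\R e$ meets the relative interior of $F_q$. Then $u$ has slope $s$ on a nontrivial segment of this line, which for fixed $y$ happens for countably many $s$. By Fubini's theorem $\partial_{ee}u(\mathcal B)=0$.\qed

\subsection{Radii of curvature along the faces}

We call \emph{regular pair} a pair $(X,\nabla u(X))$, and \emph{edge pair} a pair $(X,q^\pm(X))$ with $X\in J$, always with $\chi(X)>0$. ``Almost every'' refers to the Lebesgue measure for the former and to $\Hd^{N-1}$ for the latter.

On a smooth hypersurface whose Gauss map has constant rank, it is classical that the inverse of the second fundamental form is affine along the rulings, see \cite{AG}. We need this fact without smoothness, and up to the edges.

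\begin{prop}\label{prop:structure}
Let $N\le4$ and suppose that $D^2u$ has a nonzero absolutely continuous part. There is a compact set $G$ of extreme points of $K^\circ$, with $\sigma(G)>0$, and for $\sigma$-almost every $q\in G$ there are a subspace $\{0\}\ne T_q\subset V_q^\perp$ and quadratic forms $Q_X$ on $T_q$, depending linearly on $X\in V_q$, with the following properties.
\begin{enumerate}
\item At almost every $X\in F_q$, the Hessian $A_X$ of $u$ has range $T_q$, and $Q_X(\zeta)=A_X^{-1}\zeta\cdot\zeta$.
\item For almost every regular or edge pair $(X,q)$ with $q\in G$, the form $Q_X$ is positive definite, and for all $\xi\notin T_q^\perp$
\begin{equation}\label{eq:radius}
2\delta_X(q')\ge\big(r_\xi(X)-o(1)\big)\big((q'-q)\cdot\xi\big)^2\quad\text{as $q'\to q$ in $G$,}
\end{equation}
where $r_\xi(X):=\inf\{Q_X(\zeta),\ \zeta\in T_q,\ \zeta\cdot\xi=1\}$.
\end{enumerate}
\end{prop}

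\begin{proof}
By Lusin's theorem we can choose a compact set $G$ of gradients of $u$ (hence of extreme points) with the following properties: the Hessian of $u$ is nonzero on a subset of positive measure of $\{\nabla u\in G\}$, and the faces $F_q$, $q\in G$, have a common dimension $d+1$ and depend continuously on $q$.

If $q_j\to q$ in $G$ and $X\in F_q$, pick $X_j\in F_{q_j}$ tending to $X$. Then $0\le(q-q_j)\cdot X\le(q-q_j)\cdot(X-X_j)$. Therefore
\begin{equation}\label{eq:perp}
\dist(q_j-q,V_q^\perp)=o(|q_j-q|).
\end{equation}

\noindent{\bf (i) Expansions.} For a regular pair let $M=\R^N$. For an edge pair let $M$ be one of the $C^2$ hypersurfaces of (B). Almost all pairs with $q\in G$ belong to countably many families $\{(X,q(X)),\ X\in E\}$, with $E\subset M$ compact and $q(\cdot)$ continuous. We may assume that $X$ is a density point of $E$ in $M$. Since $u|_M$ is semiconvex in a $C^2$ chart, we may also assume by (A) that
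\[\delta_{X'}(q)=\tfrac12A_XY\cdot Y+o(|Y|^2)\quad\text{as $X'\to X$ in $M$},\qquad Y=\pi(X'-X).\]
Here $\pi$ is the projection onto $T_XM$, and $A_X\ge0$ acts on $T_XM$. We set $A_X^*(p)=\sup_Y(2p\cdot Y-A_XY\cdot Y)$, which equals $A_X^{-1}p\cdot p$ on the range of $A_X$ and $+\infty$ elsewhere.

The map $\pi$ is injective on $V_q^\perp$. Indeed, for an edge pair, $F_q$ contains a point $X_0$ where $u$ is differentiable, and $(q^+-q^-)\cdot X_0\ne0$. With \eqref{eq:perp} this gives $|q'-q|\le C|\pi(q'-q)|$ for $q'\in G$ close to $q$. We now use the inequality $\delta_X(q')\ge(q'-q)\cdot(X'-X)-\delta_{X'}(q)$, with $X'\in M$. It shows that for $q_j\in G$ and $\eps_j\to0^+$,
\begin{equation}\label{eq:lower}
\frac{q_j-q}{\eps_j}\to\zeta\quad\Longrightarrow\quad\liminf\frac{2\delta_X(q_j)}{\eps_j^2}\ge A_X^*(\pi\zeta)\ge c|\zeta|^2,
\end{equation}
with $c>0$ depending on the pair. Conversely, if $q_j\to q$ in $G$ and $X_j\in M\cap F_{q_j}$, then
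\begin{equation}\label{eq:upper}
\frac{X_j-X}{\eps_j}\to Y\quad\Longrightarrow\quad\frac{q_j-q}{\eps_j}\to\zeta\ \text{ with }\pi\zeta=A_XY,\quad\text{and}\quad\frac{2\delta_X(q_j)}{\eps_j^2}\to A_X^*(\pi\zeta).
\end{equation}
To see this, note that $(q_j-q)\cdot(X'-X_j)\le\delta_{X'}(q)-\delta_{X_j}(q)$ for all $X'\in M$. Taking $X'$ at distance of order $\eps_j$ from $X$ shows that $(q_j-q)/\eps_j$ is bounded, and that each of its limits $\zeta\in V_q^\perp$ satisfies $\pi\zeta=A_XY$. The last limit in \eqref{eq:upper} follows from $\delta_X(q_j)=(q_j-q)\cdot(X_j-X)-\delta_{X_j}(q)$.

\medskip\noindent{\bf (ii) The space $T_q$.} By (C), for $\sigma$-almost every $q\in G$, Step (i) applies to almost every point of the relative interior of $F_q$. We call these points good. By Proposition \ref{prop:outer}, discarding a $\sigma$-null set of values of $q$ discards only a null set of edge pairs.

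Let $X,X'$ be good points of $F_q$ and $\zeta=A_XY$. By density and \eqref{eq:upper}, there are $q_j\in G$ with $(q_j-q)/\eps_j\to\zeta$ and $\delta_X(q_j)=O(\eps_j^2)$. As $X-sX'\in F_q$ for some $s>0$, we also have $\delta_{X'}(q_j)=O(\eps_j^2)$. By \eqref{eq:lower}, $\zeta$ is in the range of $A_{X'}$. Thus the range of $A_X$ is the same space $T_q\subset V_q^\perp$ at all good points.

Shrinking $G$ and applying Step (i) again, we may assume that $\dim T_q=k\ge1$ is constant and that a fixed vector $e$ is orthogonal to no $T_q$. If $d=0$, then $A_X^{-1}$ is linear in $X$ by homogeneity, there is no edge pair, and the result follows from \eqref{eq:lower}. Let $d\ge1$. Since $k+d\le N-1\le3$, two cases remain:
\[\text{(a)}\quad k+d=N-1,\qquad\qquad\text{(b)}\quad N=4,\ k=d=1.\]
Set $W_q=\R^N$ in case (a) and $W_q=V_q+\R e$ in case (b). In both cases $W_q\cap T_q^\perp=V_q$.

\medskip\noindent{\bf (iii) Tracking sequences.} We say that $(q_j,\eps_j)$ \emph{tracks} $\zeta$ if $q_j\in G$, $(q_j-q)/\eps_j\to\zeta$, and the angle between $W_{q_j}$ and $W_q$ is $O(\eps_j)$. We claim that in this case
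\begin{equation}\label{eq:track}
\zeta\in T_q\quad\text{and}\quad2\eps_j^{-2}\delta_{X'}(q_j)\to A_{X'}^*(\zeta)\quad\text{at every good point }X'\in F_q.
\end{equation}
Let $X'+Z_j$ be the projection of $X'$ onto $V_{q_j}$. By continuity of the faces, $Z_j\to0$ and $X'+Z_j\in F_{q_j}$ for large $j$. Suppose that $|Z_j|/\eps_j\to\infty$ and $Z_j/|Z_j|\to Z$ along a subsequence. Then $Z\in V_q^\perp\cap W_q$. Moreover \eqref{eq:upper}, at the scale $|Z_j|$, gives $A_{X'}Z=0$, that is $Z\in T_q^\perp$. This contradicts $W_q\cap T_q^\perp=V_q$. Hence $Z_j=O(\eps_j)$, and \eqref{eq:track} follows from \eqref{eq:upper}.

\medskip\noindent{\bf (iv) Existence of tracking sequences.} In case (a) the angle condition is void. In case (b), $W_{q(X)}$ is a hyperplane of $\R^4$ containing the independent vectors $X$ and $e$. These hyperplanes form a circle which depends smoothly on $X$. So locally on $E$, $W_{q(X)}$ is a smooth function of $X$ and of one continuous real parameter $\theta(X)$.

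Apply Lemma \ref{lem:saks} to $\theta$ on the coordinate lines of a chart of $M$, together with Fubini's theorem. For almost every $X\in E$ and each coordinate vector $Y$ of $T_XM$, we find $X_j\in E$ with $(X_j-X)/\eps_j\to\pm Y$ and $\theta(X_j)-\theta(X)=O(\eps_j)$. By \eqref{eq:upper}, $(q(X_j),\eps_j)$ tracks a vector $\zeta_Y$ with $\pi\zeta_Y=\pm A_XY$.

\medskip\noindent{\bf (v) Conclusion.} Starting from a good point, we see in both cases that every direction of $T_q$ is tracked, up to sign. By \eqref{eq:track}, the function $X'\mapsto A_{X'}^*(\zeta)$ is then a limit of linear functions on the set of good points. This defines $Q_X$, proves item 1, and shows that along any tracking sequence
\begin{equation}\label{eq:track2}
2\eps_j^{-2}\delta_X(q_j)\to Q_X(\zeta)\quad\text{for all }X\in F_q.
\end{equation}
Let $(X,q)$ be a pair as in Steps (i) and (iv). By \eqref{eq:lower} and \eqref{eq:track2}, $Q_X$ is positive definite. To prove \eqref{eq:radius} it then suffices to check the following: if $(q_j-q)/\eps_j\to\zeta\ne0$ with $q_j\in G$, and $2\eps_j^{-2}\delta_X(q_j)\to\ell<\infty$, then $\zeta\in T_q$ and $\ell\ge Q_X(\zeta)$.

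In case (a) the sequence tracks $\zeta$ and we are done. In case (b), the vectors $\zeta_Y$ of Step (iv) lie in the line $T_q$, so the range of $A_X$ is contained in $\pi T_q$. By \eqref{eq:lower} this range contains $\pi\zeta\ne0$. Hence $\zeta\in T_q$, and some $\zeta_Y$ is nonzero. Comparing \eqref{eq:upper} and \eqref{eq:track2} for this $\zeta_Y$ gives $A_X^*\circ\pi=Q_X$ on $T_q$, and \eqref{eq:lower} yields $\ell\ge Q_X(\zeta)$.
\end{proof}

\subsection{The cutting procedure}

\noindent{\bf Proof of Theorem \ref{th:main}, the absolutely continuous part:} Let $N\le4$, assume that this part is nonzero, and let $G$ be given by Proposition \ref{prop:structure}.

\medskip\noindent{\bf Construction of a competitor:} Fix $\xi,b\in\R^N$. Let $G'\subset G$ be a compact set such that, for all $q\in G'$,
\begin{equation}\label{eq:adm}
\xi\notin T_q^\perp\qquad\text{and}\qquad b\cdot X>r_\xi(X)\ \text{ on }F_q\setminus\{0\}.
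\end{equation}
Let $S=[0,\frac12]+\mathbb Z$, $t=\eps^2$, and let $s_t\in[0,1]$ be phases to be chosen later. We set
\[\rho_t(q):=\dist\Big(\frac{q\cdot\xi}\eps+s_t,\,S\Big)\le\frac14,\qquad G_t:=\{q\in G',\ \rho_t(q)=0\},\]
and cut $K$ by all the hyperplanes $\{(q'+tb)\cdot X=1\}$, $q'\in G_t$. This gives the variation
\[u_t(X)=\max\Big\{u(X),\ \max_{q'\in G_t}(q'+tb)\cdot X\Big\},\qquad\phi_t(X)=\max_{q'\in G_t}\Big(b\cdot X-\frac{\delta_X(q')}t\Big)_+ ,\]
with $\phi_t=0$ if $G_t$ is empty. At distance $O(t)$ from a given $X$, only the $q'$ with $\delta_X(q')=O(t)$ matter, and these approach $G'\cap\partial u(X)$. For $X\in J$ this set is contained in $\{q^-,q^+\}$, because $G'$ consists of extreme points. So \eqref{eq:wedge} holds on $J'=J$, with $b_t^\pm$ given by the formula for $\phi_t$ restricted to $|q'-q^\pm|\le\frac13|q^+-q^-|$.

\medskip\noindent{\bf Estimate of the displacement:} Let $\beta_t$ be as in Lemma \ref{lem:layer}. If $q\notin G'$, then $\beta_t(X,q)=0$ for small $t$. If $q\in G'$ and $q'\in G_t$, then $|(q'-q)\cdot\xi|\ge\eps\rho_t(q)$. So by \eqref{eq:radius} and \eqref{eq:adm}, for almost every pair with $q\in G'$,
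\begin{equation}\label{eq:disp}
\beta_t(X,q)\le b\cdot X-\tfrac12r_\xi(X)\rho_t(q)^2+o(1).
\end{equation}
For almost every regular pair this is an equality. Indeed, let $X$ be a density point of $\{\nabla u\in G'\}$, and note that $r_\xi(X)=1/(A_X\xi\cdot\xi)$. Along a subsequence, $q\cdot\xi/\eps+s_t$ converges modulo $1$ to some $\vartheta$. Take $z$ with $\vartheta+z\in\Int(S)$, and apply \eqref{eq:upper} with $Y=z\,r_\xi(X)\xi$. We obtain $q'\in G'$ with $(q'-q)\cdot\xi=\eps z+o(\eps)$, hence $q'\in G_t$, and with $\delta_X(q')/t\to\frac12r_\xi(X)z^2$. Finally let $|z|\to\dist(\vartheta,S)$.

Since $\mu^c=0$ and $c^\pm\ge0$, we deduce
\begin{equation}\label{eq:cost}
\int\beta_t\,d\m\le\int_{\{q\in G'\}}\Big(b\cdot X-\tfrac12r_\xi\rho_t^2\Big)d\m+o(1).
\end{equation}

\noindent{\bf Estimate of the gain:} Let $E\subset\{\nabla u\in G'\}$ be compact. For almost every $X\in E$ with $\chi(X)>0$, equality in \eqref{eq:disp} shows that $\phi_t(X)>0$ for small $t$. Hence $\nabla u_t(X)=q'+tb$ with $q'\in G_t$. The radial projection of $\partial K^\circ$ onto $\Sp$ is bi-Lipschitz, so $B(q'+tb,q)\ge c|q'-q|^2-O(t^2)$. Therefore
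\begin{equation}\label{eq:gain}
\frac1t\int_E\omega B(\nabla u_t,\nabla u)\ge\frac{c_0}{|\xi|^2}\int_E\chi\,\rho_t(\nabla u)^2-o(1),
\end{equation}
where $c_0>0$ depends only on $K$ and $\chi$.

\medskip\noindent{\bf Conclusion:} The mean of $\rho_t(q)^2$ over the phase is $1/96$. We choose $s_t$ so that the difference of the main terms on the right of \eqref{eq:cost} and \eqref{eq:gain} is at most its mean. We then apply Lemma \ref{lem:layer} and let $E$ exhaust $\{\nabla u\in G'\}$, to get
\[\int_{\{q\in G'\}}\Big(b\cdot X-\frac{r_\xi(X)}{192}\Big)d\m\ge\frac{c_0}{96|\xi|^2}\,\sigma(G').\]
As $G'$ is arbitrary, for $\sigma$-almost every $q\in G$ and all rational $\xi,b$ satisfying \eqref{eq:adm},
\begin{equation}\label{eq:second}
\int\Big(b\cdot X-\frac{r_\xi(X)}{192}\Big)d\m_q\ge\frac{c_0}{96|\xi|^2}.
\end{equation}
Fix such a $q$, for which \eqref{eq:outer} also holds and $Q_X$ is positive definite $|\m_q|$-almost everywhere.

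There is $\xi_0\notin T_q^\perp$ such that $r_{\xi_0}$ is linear on $F_q$. This is clear if $\dim T_q=1$. Otherwise $\dim V_q\le N-2\le2$, so the forms $Q_X$ are spanned by two of them, one of which is positive definite. They are thus simultaneously diagonal: $Q_X(\zeta)=\sum_i\ell_i(X)(\xi_i\cdot\zeta)^2$, where $(\xi_i)$ is a basis of $T_q$ and the $\ell_i$ are linear and nonnegative on $F_q$. We take $\xi_0=\xi_1$, for which $r_{\xi_0}=\ell_1$.

Let $\xi\to\xi_0$ through rational vectors. Then $0\le r_\xi\le C|X|$ on $F_q$, and $r_\xi\to r_{\xi_0}$ wherever $Q_X$ is positive definite. If $b$ is rational and close to a large multiple of $q$, \eqref{eq:adm} holds and \eqref{eq:second} passes to the limit. The limiting integrand is linear and nonnegative on $F_q$, which contradicts \eqref{eq:outer}.\qed

\section{Examples and applications}

\subsection{PDE and spectral examples}\label{sect:first}

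We denote by $v_K$ the torsion function, the positive $L^2$-normalized first eigenfunction, or the capacitary potential of $K$, extended to $\R^N$ by its boundary value. The corresponding functional $\tau$, $\lambda_1$ or $\Capa$ is then $\int_{\R^N}|\nabla v_K|^2$.

\begin{prop}\label{prop:diff}
The functionals $|K|$, $\int_Kg$ with $g$ continuous, $\tau$, $\lambda_1$ and, for $N\ge3$, $\Capa$ satisfy \eqref{eq:hypR} at every convex body containing $0$ in its interior.
\end{prop}

\begin{proof}
For the first two, use polar coordinates. Let $R$ be one of the other three. The following facts are classical for convex bodies, see \cite{J1,J2,CF}. The number $R(K)$ and the function $v_K\in L^1_{\rm loc}$ depend continuously on $K$. The gradient of $v_K$ has boundary values in $L^2(\partial K)$, Green's formula holds, and so does the Rellich identity
\[\int_{\Sp}k_K^2u_K^{-N}=\int_{\partial K}|\nabla v_K|^2X\cdot\nu=c_RR(K),\qquad k_K(\theta):=|\nabla v_K|\Big(\frac{\theta}{u_K(\theta)}\Big),\]
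with $c_R=N+2$, $2$ and $N-2$ respectively.

Let $K_j\to K$. By Green's formula the measures $|\nabla v_{K_j}|\Hd^{N-1}|_{\partial K_j}$ converge weakly. Their radial projections have densities $k_{K_j}|\nabla u_{K_j}|u_{K_j}^{-N}$, and $\nabla u_{K_j}\to\nabla u_K$ almost everywhere. As $(k_{K_j})$ is bounded in $L^2(\Sp)$, it converges weakly to $k_K$. By the Rellich identity the convergence is strong.

Now let $K_s$ be the body with gauge $(1-s)u_K+su_L$. If $K$ and $L$ are smooth, Hadamard's formula gives
\[R(L)-R(K)=\pm\int_0^1\!\!\int_\Sp k_{K_s}^2u_{K_s}^{-N-1}(u_L-u_K)\,ds,\]
with the sign $+$ for $\lambda_1$ only. We have just shown that $K\mapsto k_K^2u_K^{-N-1}$ is continuous into $L^1(\Sp)$. So the formula extends to all convex bodies, and implies \eqref{eq:hypR}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:intro1}:} By Proposition \ref{prop:diff} and the chain rule, the functional \eqref{eq:R} satisfies \eqref{eq:hypR}. We apply Corollary \ref{cor:main}.\qed

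\begin{corollary}
(i) Let $2\le N\le4$ and $c,V_0>0$. The problem
\[\min\{\lambda_1(K)-cP(K),\ K\in\K^N,\ |K|=V_0\}\]
has a solution, and every solution is curved only along its edges.

(ii) If $K\in\K^3$ locally minimizes the capacity among convex bodies of the same perimeter, then $K$ is curved only along its edges.
\end{corollary}

\begin{proof}
(i) If $r$ is the inradius of $K$, then $\lambda_1(K)\ge\pi^2/(4r^2)$ by \cite{Pr}, and $P(K)\le NV_0/r$. Along a minimizing sequence $r$ is therefore bounded from below, and so the diameter is bounded. Existence follows from Blaschke's selection theorem, and Theorem \ref{th:intro1} applies with $R=\lambda_1/c$.

(ii) By scaling, $K$ locally minimizes $c\Capa^2-P$ in $\K^3$, with $c=P(K)/\Capa(K)^2$.
\end{proof}

\subsection{Optimality of the dimension}\label{sect:sharp}

We now prove Theorem \ref{th:intro2}; the notations are independent of those of Section \ref{sect:flat}. Up to an affine map, $\mathcal V$ is the convex hull of the Veronese surface, a classical object for which we refer to \cite{SSS}.

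\subsubsection{Preliminaries}

We write $X=(x,z)\in\R^5\times\R^{N-5}$. The group $SO(3)$ acts isometrically by conjugation on $x$, and we denote this action by $UX$. For a unit vector $e\in\R^3$, the matrix $n_e=\frac32ee^T-\frac12I$ has norm one and $n_e\cdot x=e^Txe$. The gauge of $K_0$ is thus $u_0(X)=\max_{n\in\Gamma}n\cdot X$, where $\Gamma$ consists of the \emph{curved normals} $(n_e,0)$ and of the \emph{flat normals}, which are the signed coordinate vectors of $\R^{N-5}$.

Let $\Sigma=\partial K_0$ and let $n(X)\in\Gamma$ be the outer normal, defined almost everywhere. Each $n\in\Gamma$ is the center of its own face $F(n)=\{X\in K_0,\ n\cdot X=1\}$. For $n_0=(n_{e_3},0)$, this face is
\[F=\big\{(n_{e_3}+\beta,z),\ \ \|\beta\|_{\rm op}\le\tfrac32,\ \ z\in[-1,1]^{N-5}\big\},\]
where $\beta$ is a traceless symmetric $2\times2$ block acting on $e_3^\perp$. We set $d:=\frac32-\|\beta\|_{\rm op}$, which is the gap between the two largest eigenvalues of $n_{e_3}+\beta$.

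Let $\Omega_i=e_ie_3^T-e_3e_i^T$ for $i=1,2$, and $\Omega_3=[\Omega_1,\Omega_2]$, which generates the rotations about $e_3$. For $Z\in F$ the infinitesimal action is
\begin{equation}\label{eq:action}
\Omega_iZ=\big(w_ie_3^T+e_3w_i^T,\,0\big),\qquad w_i=(\tfrac32-\beta)e_i,\qquad i=1,2.
\end{equation}
It follows that on the curved part $\Sigma_0=\partial\mathcal V\times[-1,1]^{N-5}$ the nonzero principal curvatures are $3/(3\pm2\|\beta\|_{\rm op})$, and that
\begin{equation}\label{eq:weyl}
\int_{\Sigma_0}f\,d\Hd^{N-1}=c\int_{SO(3)}\int_Ff(UZ)\,(3-d)\,d\;dZ\,dU .
\end{equation}
In particular, $d^{-7/4}$ is integrable on $\Sigma_0$. Since $|n_e-n_{e_3}|^2=3(1-(e\cdot e_3)^2)$, we also have
\begin{equation}\label{eq:gap}
1-n'\cdot Z\ge\tfrac d3|n'-n_0|^2\quad\text{for $Z\in F$ and every curved normal }n'.
\end{equation}

Let $K$ be a convex body with gauge $u$, such that $\phi:=u-u_0$ satisfies $|\phi|\le\eps_0$ on $\Sigma$, with $\eps_0$ small. Below, $c$ and $C$ depend only on $N$. We set
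\[\E:=\int_\Sigma\big(\phi(X)-\phi(n(X))\big)d\Hd^{N-1},\qquad\Nn:=\int_\Sigma\phi^2\,d\Hd^{N-1}.\]
Let $m(n)$ and $\gamma(n)$ be the means of $|\phi|$ and of $\phi-\phi(n)$ over $F(n)$, with the weight of \eqref{eq:weyl} if $n$ is curved. Then $\int_\Sigma m(n(X))^2\le\Nn$ and $\int_\Sigma\gamma(n(X))=\E$.

Choose $p(n)\in\partial u(n)$ measurably, and let $F'(n)$ be the face shrunk by a factor $2$ about its center. On $F(n)$ the function $\phi=u-1$ is convex, and $u(X)-p(n)\cdot X$ is convex and nonnegative with mean $\gamma(n)$. The interior estimates for convex functions give
\begin{equation}\label{eq:face}
\begin{gathered}
\phi\ge-Cm(n)\ \text{ on }F(n),\qquad\|\phi\|_{W^{1,\infty}(F'(n))}\le Cm(n),\\
0\le u(X)-p(n)\cdot X\le C\gamma(n)\ \text{ on }F'(n).
\end{gathered}
\end{equation}
Thus $\E\ge0$ measures how much $K$ bends along the faces of $K_0$.

\subsubsection{A rigidity estimate}

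Let $S_1=\big(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\big)$ and $S_2=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. The vectors $E_1=\frac12(S_1,0)$, $E_2=\frac12(S_2,0)$ and $E_{2+j}=\frac12(S_1,\mathbf e_j)$, where $(\mathbf e_j)$ is the canonical basis of $\R^{N-5}$, span the directions of $F$. We set $\Z=\{n_0\pm E_i\}\subset F'(n_0)$ and
\[f_Z(U):=\phi(UZ),\qquad U\in SO(3),\ Z\in\Z.\]
We give $SO(3)$ a bi-invariant metric. As $u$ is convex and $2$-Lipschitz, the functions $f_Z$ are uniformly semiconvex along geodesics.

\begin{lemma}\label{lem:korn}
We have $\sum_{Z\in\Z}\int_{SO(3)}|\nabla f_Z|^2\le C(\E+\Nn)$.
\end{lemma}

\begin{proof}
Let $L_if(U)=\frac{d}{ds}f(Ue^{s\Omega_i})|_{s=0}$, and set $n=Un_0$ and $\widetilde p=U^{-1}p(n)$. From $u(X)\ge p(n)\cdot X$ and \eqref{eq:face} we get, for all $s\in\R$,
\[f_Z(Ue^{s\Omega_i})\ge f_Z(U)-C\gamma(n)+s\,\widetilde p\cdot\Omega_iZ-Cs^2.\]
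By \eqref{eq:action} there is $v(U)\in\R^2$, independent of $Z$, such that $(\widetilde p\cdot\Omega_iZ)_{i=1,2}=(\frac32-\beta_Z)v$, where $\beta_Z$ is the block of $Z$. We apply Lemma \ref{lem:1d} on each circle $s\mapsto Ue^{s\Omega_i}$ and integrate. For small $\eta>0$ this gives
\begin{equation}\label{eq:err}
\mathcal D:=\sum_{Z}\int\big|(L_1f_Z,L_2f_Z)-(\tfrac32-\beta_Z)v\big|^2\le C\eta\sum_Z\int|\nabla f_Z|^2+\frac C\eta\E.
\end{equation}
For $i=1,2$ let $a_i=f_{n_0-E_i}-f_{n_0+E_i}$. Then $(L_1a_i,L_2a_i)=S_iv$, up to an error of squared $L^2$ norm at most $2\mathcal D$. The key point is that $\det(S_1v,S_2v)=|v|^2$, whereas integration by parts gives
\[\int(L_1a_1\,L_2a_2-L_2a_1\,L_1a_2)=-\int a_1L_3a_2 .\]
The rotations about $e_3$ preserve $F'(n_0)$, so $|f_Z|+|L_3f_Z|\le Cm(n)$ by \eqref{eq:face}. Hence $\int|v|^2\le C(\Nn+\mathcal D)$, and then $\sum_Z\int|\nabla f_Z|^2\le C(\Nn+\mathcal D)$. We conclude by taking $\eta$ small in \eqref{eq:err}.
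\end{proof}

For $U,U'\in SO(3)$ set $\Delta(U,U')=\max_{Z\in\Z}(f_Z(U')-f_Z(U))_+$. Lemmas \ref{lem:korn} and \ref{lem:maximal} provide a function $H\ge0$ on $SO(3)$ such that
\begin{equation}\label{eq:H}
\int H\le C(\E+\Nn),\qquad\Delta(U,U')\le\delta\dist(U,U')^2+\delta^{-7/4}H(U)\quad\text{for all }U,U'\text{ and }\delta\in(0,1].
\end{equation}

\subsubsection{Estimate of the perimeter}

\begin{prop}\label{prop:per}
There are $\eps_0,C_*>0$ such that, if $|\phi|\le\eps_0$ on $\Sigma$, then
\[P(K)-P(K_0)\le-(N-1)\int_\Sigma\phi+C_*(\E+\Nn).\]
\end{prop}

\begin{proof}
Since $X\cdot n(X)=1$ on $\Sigma$, formula \eqref{eq:per} can be written $P(K)=\int_\Sigma|\nabla u|u^{-N}$. Define the excess $\mathcal X(X):=\big(|\nabla u(X)|-1-\phi(n(X))\big)_+$. We have $\int_\Sigma\phi(n(X))\le\int_\Sigma\phi$ and $\int_\Sigma\phi(n(X))^2\le C\Nn$, hence
\[P(K)\le\int_\Sigma\big(1+\phi(n(X))+\mathcal X\big)(1+\phi)^{-N}\le P(K_0)-(N-1)\int_\Sigma\phi+C\Nn+C\int_\Sigma\mathcal X .\]
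It remains to prove that $\int_\Sigma\mathcal X\le C(\E+\Nn)$.

Fix $X$ with $\mathcal X(X)>0$, and set $n=n(X)$ and $q=\nabla u(X)$. Let $n'\in\Gamma$ maximize $q\cdot n'$. Then $q/u_0(q)\in F(n')$, so we can write $q=(1+\alpha)n'+y$ with $y$ parallel to $F(n')$. From $|q|\ge1-\eps_0$ and $|q|^2\le u(q)\le(1+\eps_0)(1+\alpha)$ we get $|\alpha|+|y|^2\le C\eps_0$. Moreover
\begin{equation}\label{eq:alpha}
0<\mathcal X(X)\le\alpha+|y|^2-\phi(n),\qquad\alpha+y\cdot(Y-n')\le\phi(Y)\ \text{ for }Y\in F(n').
\end{equation}
Set $\kappa=m(n)+m(n')$ if $n'$ is flat, and $\kappa=m(n)+\max_{Z\in\Z}f_Z(U')_+$ if $n'=U'n_0$. The second inequality gives $\alpha+c|y|\le C\kappa$, and the first one gives $\alpha\ge-C\kappa-|y|^2$. Using also $q\cdot X=u(X)\ge1-Cm(n)$, we obtain for small $\eps_0$
\begin{equation}\label{eq:crude}
|q-n'|\le C\kappa,\qquad\mathcal X(X)\le C\kappa,\qquad1-n'\cdot X\le C\kappa.
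\end{equation}
We distinguish three cases; only the first occurs when $N=5$.

\medskip\noindent{\bf (i) Both $n$ and $n'$ are curved.} Write $X=UZ$ with $Z\in F$, and choose $U'$ so that $r:=\dist(U,U')\le C|n-n'|$. Abbreviate $\Delta=\Delta(U,U')\le1$, $m=m(n)$, $\gamma=\gamma(n)$ and $\Theta=\Delta+\gamma+m^2$. Then $\kappa\le C(m+\Delta)$, so $|y|^2\le C\Theta$. Consider the linear function
\[\ell(Y):=q\cdot U'Y-p(n)\cdot UY .\]
By \eqref{eq:face}, $\ell\le\Delta+C\gamma$ on $\Z$. By \eqref{eq:alpha}, $\ell(n_0)=\alpha-\phi(n)\ge-|y|^2$. Since $\Z$ is symmetric about $n_0$, it follows that $|\ell|\le C\Theta$ on $F$. In particular
\[\mathcal X(X)\le\ell(n_0)+|y|^2\le C\Theta .\]
Next, $q\cdot X=u(X)\ge p(n)\cdot X$, so that $q\cdot(U'Z-UZ)\le\ell(Z)\le C\Theta$. By \eqref{eq:gap} and \eqref{eq:crude}, the left-hand side is at least $c\,d\,r^2-C\kappa r$. With Young's inequality we get
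\[d\,r^2\le C_1\big(\Delta+\gamma+m^2/d\big),\]
for some $C_1\ge1$. We insert this in \eqref{eq:H} with $\delta=d/(2C_1)$ and absorb $\Delta$, to find
\[\mathcal X(UZ)\le Cd^{-7/4}\big(\gamma+m^2+H(U)\big).\]
By \eqref{eq:weyl} the integral of the right-hand side is at most $C(\E+\Nn)$.

\medskip\noindent{\bf (ii) $n'$ is flat.} If $n'=n$, then $\alpha\le\phi(n)$ and $\mathcal X\le|y|^2\le Cm(n)^2$. If $n'\ne n$, then by \eqref{eq:crude} the point $X$ lies in a slab of relative measure at most $C\kappa$ in $F(n)$, and $\mathcal X\le C\kappa$. As $\kappa=m(n)+m(n')$ and there are finitely many flat normals, the total contribution is at most $C\Nn$.

\medskip\noindent{\bf (iii) $n$ is flat and $n'$ is curved.} Write $X=(\rho\,U(n_{e_3}+\beta),z)$ with $\rho\in[0,1]$, and choose $U'$ so that $r:=\dist(U,U')\le C|Un_0-n'|$. By \eqref{eq:gap} and \eqref{eq:crude},
\[(1-\rho)+d\,r^2\le C\kappa,\qquad\kappa\le C\big(m(n)+m(Un_0)+\Delta(U,U')\big).\]
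Using \eqref{eq:H} with $\delta$ a small multiple of $d$, we obtain $\kappa\le C\kappa_0$, where
\[\kappa_0:=\min\big\{1,\ m(n)+m(Un_0)+d^{-7/4}H(U)\big\}\]
does not depend on $\rho$. Thus $1-\rho\le C\kappa_0$ and $\mathcal X\le C\kappa_0$. Integration in $\rho$ gives at most
\[C\kappa_0^2\le C\big(m(n)^2+m(Un_0)^2+d^{-7/4}H(U)\big),\]
and we conclude again by \eqref{eq:weyl}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:intro2}:} We call a function \emph{invariant} if it is invariant under $SO(3)$ and under the symmetries of the cube $[-1,1]^{N-5}$. We call it \emph{balanced} if moreover its integrals over $\Sigma_0$ and over $\Sigma\setminus\Sigma_0$ vanish. By symmetry, a balanced function $h$ is orthogonal to affine functions on each face. Therefore
\begin{equation}\label{eq:balanced}
\int_\Sigma h\phi=\int_\Sigma h\psi,\qquad\text{where }\psi(X):=u(X)-p(n(X))\cdot X\ge0,\quad\int_\Sigma\psi=\E.
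\end{equation}

\noindent{\bf Construction of $g$:} Let $\chi\ge0$ be smooth, invariant, supported close to $\Gamma$, and such that $\chi-1$ is balanced. By \eqref{eq:face} and convexity, $\psi(X)\le C|X-n|\gamma(n)$ on $F'(n)$. So if the support is small enough, $\int_\Sigma\chi\psi\le\E/2$. We set $g_1=N-1+2(C_*+1)(\chi-1)$. Then \eqref{eq:balanced} gives
\begin{equation}\label{eq:g1}
-\int_\Sigma g_1\phi\ge-(N-1)\int_\Sigma\phi+(C_*+1)\E.
\end{equation}
Given $M>0$, there is a polynomial $g$ such that
\[g=g_1+M(u_0-1)+h,\qquad h\text{ balanced},\qquad|h|+|X\cdot\nabla h|\le1\ \text{ on }D.\]
Indeed, $u_0$ is Lipschitz and $1$-homogeneous, so its mollifications converge uniformly together with their radial derivatives $X\cdot\nabla$. We mollify, approximate in $C^1(D)$ by a polynomial, and average over the symmetry group. Finally we balance $h$ by adding a small combination of $1$ and $|z|^2$. This is possible because, when $N>5$, the means of $|z|^2$ on $\Sigma_0$ and on $\Sigma\setminus\Sigma_0$ differ.

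\medskip\noindent{\bf Competitors close to $K_0$:} Let $\mathcal J(K)=\int_Kg-P(K)$, and let $K\subset D$ satisfy $|\phi|\le\eps_0$ on $\Sigma$. From the formula $\int_Kf-\int_{K_0}f=\int_\Sigma\int_1^{1/u(X)}f(rX)r^{N-1}dr$ we get
\[\Big(\int_K-\int_{K_0}\Big)(u_0-1)\ge c\,\Nn,\qquad\Big(\int_K-\int_{K_0}\Big)(g_1+h)\ge-\int_\Sigma(g_1+h)\phi-C_2\Nn,\]
with $C_2$ independent of $M$. Also $|\int_\Sigma h\phi|\le\E$ by \eqref{eq:balanced}. Together with \eqref{eq:g1} and Proposition \ref{prop:per}, this yields
\[\mathcal J(K)-\mathcal J(K_0)\ge(cM-C_2-C_*)\Nn .\]
For large $M$ this is positive unless $K=K_0$.

\medskip\noindent{\bf Other competitors:} The remaining convex bodies $K\subset D$ stay at a positive Hausdorff distance from $K_0$. By Blaschke's selection theorem,
\[\Big(\int_K-\int_{K_0}\Big)(u_0-1)=\int_{K\Delta K_0}|u_0-1|\]
is bounded from below on this class by a positive constant. The other terms of $\mathcal J$ are bounded independently of $M$. Hence $\mathcal J(K)>\mathcal J(K_0)$ for large $M$.\qed

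\section{Appendix}

\subsection{Difference quotients}

The first lemma is a classical fact, see \cite[Chapter IX]{Sa}.

\begin{lemma}\label{lem:saks}
Let $S\subset\R$ and $\theta:S\to\R$. For almost every $s\in S$ there is a sequence $s_j\to s$ in $S\setminus\{s\}$ such that $\theta(s_j)-\theta(s)=O(|s_j-s|)$.
\end{lemma}

\begin{proof}
The exceptional set is a countable union of sets $S'$ on which $|\theta(s)-\theta(s')|\ge|s-s'|$. The inverse of $\theta|_{S'}$ extends to a Lipschitz function on $\R$, whose derivative vanishes almost everywhere on $\theta(S')$. Hence $S'$ is a null set.
\end{proof}

\subsection{Two estimates for semiconvex functions}

\begin{lemma}\label{lem:1d}
Let $f$, $p$ and $\gamma\ge0$ be measurable $2\pi$-periodic functions, with $f$ continuous. Suppose that, for some $C_0>0$, $f''\ge-2C_0$ and
\[f(x+s)\ge f(x)-\gamma(x)+sp(x)-C_0s^2\quad\text{for all }x,s\in\R.\]
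Then for $0<\eta\le1/(64C_0)$, with integrals taken over a period and $C$ universal,
\[\int|p-f'|^2\le CC_0\eta\int f'^2+\frac4\eta\int\gamma .\]
\end{lemma}

\begin{proof}
Let $\mu=f''+2C_0\ge0$. For $\theta>0$ set $s=\eta\theta$, $\rho=\theta/(16C_0)\ge4s$, and
\[A_\theta=\{x,\ \mu([x-s,x+s])\ge\theta/2\}.\]
Suppose that $p(x)-f'(x)>\theta$ and $\gamma(x)\le\eta\theta^2/4$. The hypotheses give $sf'(x+s)\ge sp(x)-\gamma(x)-2C_0s^2$, whence $f'(x+s)-f'(x)\ge\theta/2$. The opposite sign is treated with $-s$. So, up to a null set,
\begin{equation}\label{eq:levels}
\{|p-f'|>\theta\}\subset\{\gamma>\eta\theta^2/4\}\cup A_\theta .
\end{equation}
Let $A'=A_\theta+[-s,s]$ and $A''=A'+[-\rho/2,\rho/2]$. By Fubini's theorem,
\[\frac\theta2|A_\theta|\le2s\,\mu(A'),\qquad\rho\,\mu(A')\le\int_{A''}\mu([y-\rho,y+\rho])\,dy .\]
For almost every $y\in A''$ we have $\theta/2\le\mu([y-\rho,y+\rho])=f'(y+\rho)-f'(y-\rho)+\theta/4$. Thus $\max_\pm|f'(y\pm\rho)|$ is at least $\theta/8$, and at least $\frac14\mu([y-\rho,y+\rho])$. Consequently
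\[\theta|A_\theta|\le512\,C_0\eta\int_{\{|f'|\ge\theta/8\}}|f'|.\]
It remains to integrate the measures of the sets in \eqref{eq:levels} against $2\theta\,d\theta$.
\end{proof}

\begin{lemma}\label{lem:maximal}
Let $f$ be Lipschitz on $SO(3)$, with $f''\ge-C_0$ along unit speed geodesics. There is $H\ge0$, with $\int H\le C(C_0)\int|\nabla f|^2$, such that for all $U,U'$ and $\delta\in(0,1]$
\[f(U')-f(U)\le\delta\dist(U,U')^2+\delta^{-7/4}H(U).\]
\end{lemma}

\begin{proof}
Let $\mathcal M=(\mathbf M|\nabla f|^{12/7})^{7/12}$, where $\mathbf M$ is the Hardy-Littlewood maximal operator. Since $12/7<2$, we have $\int\mathcal M^2\le C\int|\nabla f|^2$. Set $r=\dist(U,U')$. In dimension $3$ the Sobolev exponent of $12/7$ is $4$. The Sobolev-Poincar\'e inequality, summed over dyadic balls, thus gives
\[\Big(\fint_{B_{2r}(U)}|f-f(U)|^4\Big)^{1/4}\le Cr\mathcal M(U).\]
For $\eta\in(0,1]$, semiconvexity gives $f(U')\le\fint_{B_{\eta r}(U')}f+C_0\eta^2r^2$. By the inequalities of H\"older and Young,
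\[f(U')-f(U)\le C_0\eta^2r^2+C\eta^{-3/4}r\mathcal M(U)\le(C_0+1)\eta^2r^2+C\eta^{-7/2}\mathcal M(U)^2.\]
We take $\eta^2=\delta/(C_0+1)$, and for $H$ a multiple of $\mathcal M^2$.
\end{proof}

\end{document}
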